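\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Eo}{\mathbb E^\circ}
\newcommand{\ab}{\overline a}
\newcommand{\Ab}{\overline A}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\var}{\operatorname{var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Sharp bounds for longitudinal incremental effects\\
when only confounding of the outcome is restricted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identification and sensitivity analysis for longitudinal incremental effects have been based on assumptions that restrict confounding of the potential outcomes, but not of the potential time-varying covariates. We determine what these assumptions imply. We consider binary treatments, a bounded outcome, compact covariate spaces with full support, and continuous propensity scores in $(0,1)$. For any number of time points, we derive the sharp bounds under the outcome-only marginal sensitivity model, in dual form. With a nondegenerate outcome and no outcome confounding, the effect is identified if and only if treatment never responds to a post-baseline covariate. For a binary outcome and propensity scores that span a fixed interval, the incremental curve can be asymptotically arbitrary over long follow-up if risks are bounded away from zero and one. For rare outcomes there is a sharp threshold, given by the Shannon capacity of the intervention. We then add a second parameter that also limits confounding of the covariates, and obtain the sharp bounds in this model. For binary outcomes, under nondegeneracy conditions, we find the order of their length uniformly in the horizon, the increment and both parameters. Finally, under rate conditions, we give confidence limits that remain valid when the dual variables are misspecified.
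\end{abstract}

\section{Introduction}

An incremental intervention (Kennedy, 2019) multiplies the odds of treatment by $\delta$ at each of $T$ time points, and so summarizes a longitudinal study by one curve $\psi(\delta)$. Shen, Bacak and Kennedy (2026) ask how far unmeasured confounding can move this curve. For $T=1$ they give bounds under Rosenbaum's model, complementing the sharp bounds of Levis et al.\ (2024) under the marginal sensitivity model. For $T\ge2$ they adopt the \emph{primary} sensitivity model of Tan (2025), propose a formula for the sharp bounds, and leave its dual and its estimation open.

The primary model limits the association between each treatment and each potential outcome. Tan's \emph{joint} model also limits the association with future potential covariates. For a static regime, Tan proves that the two models give the same sharp bounds. An incremental intervention, however, is dynamic: it reads covariates that it has itself changed. It is known that exchangeability for outcomes alone need not identify a dynamic regime (Richardson and Robins, 2013; Hern\'an and Robins, 2020, Chapter 19; Tan, 2025). To our knowledge, the identified set under this assumption, or under its relaxation, has not been found. Existing bounds for dynamic regimes instead restrict the strength or the memory of a latent confounder (Namkoong et al., 2020; Bruns-Smith and Zhou, 2023; Alvarez and Ferrando, 2026).

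In this paper we solve the longitudinal problem of Shen et al.\ under the positivity and regularity conditions of Section 2. Theorem~\ref{t:primary} gives the sharp bounds in dual form for every $T$. They contain a term that is missing from the formula of Shen et al. They also show that Theorem 1 of Kennedy (2019) needs a stronger exchangeability assumption than the one stated there. For binary outcomes, Theorem~\ref{t:long} shows that the resulting error can be as large as the outcome range allows, even in a structural model where every static regime is correctly identified.

Sensitivity analysis for incremental effects must therefore also constrain the covariates. Theorem~\ref{t:two} gives the sharp bounds when one parameter $\Lambda$ limits confounding of the outcome, and a second parameter $\Gamma\ge\Lambda$ limits confounding of outcome and covariates jointly. For a binary outcome, under nondegeneracy conditions, Theorem~\ref{t:length} shows that their length has order
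\[
(T\log\Lambda\wedge1)+(T\log\Gamma\wedge1)\Big(\frac{\eta\tau}{\sqrt{1+\tau}}\wedge1\Big),
\qquad \tau=T\min(\delta,1/\delta),
\]
where $\eta$ measures how strongly the propensity scores respond to time-varying covariates. This answers, in the longitudinal setting, the question of Shen et al.\ of whether softer interventions have shorter bounds. Section 4 gives estimators.

Several of our tools are borrowed. The coupling duality in Theorem~\ref{t:primary} is of the type introduced by Meilijson and N\'adas (1979). For binary outcomes it is closely related to the meta-converse of channel coding (Polyanskiy et al., 2010; Matthews, 2012). Shahn (2026) uses extremal couplings of counterfactual branches to bound oracle strategies. Theorem~\ref{t:two} extends Tan's nested dual by martingale penalties of the kind used by Brown et al.\ (2010). Theorem~\ref{t:long} adapts random coding (Shannon, 1948). The use of weak duality to protect confidence limits follows Dorn et al.\ (2025).

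\section{Preliminaries}

This section fixes the notation, the estimand and the standing assumptions.

We observe $Z=(X_1,A_1,\dots,X_T,A_T,Y)\sim\PP$, where $A_t\in\{0,1\}$, $Y\in[0,1]$, and $X_t$ lies in a compact metric space $\mathcal X_t$, possibly finite. Write $H_t=(\overline X_t,\Ab_{t-1})$, $\Ab=\Ab_T$, $\pi_t=\PP(A_t=1\mid H_t)$ and $\mu=\E(Y\mid H_T,A_T)$. The following assumptions hold throughout.

\begin{assumption}[Consistency]\label{a:1}
There are potential covariates $X_t^{\ab}\in\mathcal X_t$, depending on $\ab$ only through $\ab_{t-1}$, and potential outcomes $Y^{\ab}\in[0,1]$, with $X_t=X_t^{\Ab}$ and $Y=Y^{\Ab}$.
\end{assumption}

\begin{assumption}[Positivity and regularity]\label{a:2}
Each $H_t$ has full support in its product space, and $\pi_t$ is a continuous function of $H_t$ with values in $(0,1)$.
\end{assumption}

Shen et al.\ also assume positivity for their longitudinal bounds. Full support ensures that no counterfactual history lies outside the support of the data.

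A regime is a sequence of continuous treatment probabilities $q_t(a\mid h_t)$. It draws $Q_t$ from $q_t$, evaluated at the history that the regime has produced, using independent randomness. Its mean outcome is
\[
\psi=\E\big(Y^{\overline Q}\big)=\sum_{\ab}\E\Big[Y^{\ab}\prod_{t=1}^Tq_t\big(a_t\mid\overline X_t^{\ab},\ab_{t-1}\big)\Big].
\]
The incremental effect $\psi(\delta)$ corresponds to $q_t(1\mid H_t)=q_\delta(\pi_t)$, where $q_\delta(x)=\delta x/(\delta x+1-x)$. We abbreviate the probabilities of the treatment actually received by
\[
p_t=A_t\pi_t+(1-A_t)(1-\pi_t),\qquad q_t=q_t(A_t\mid H_t).
\]
Let $\PP^\circ$ be the law obtained from $\PP$ by replacing the treatments with fair coin flips, so that $\Eo(g)=\E\{g/\prod_t(2p_t)\}$. Conditioning on $(H_t,\Ab)$ under $\PP^\circ$ gives the g-formula law of $(X_{t+1},\dots,X_T,Y)$, which we call $K_t^\circ$.

\section{Sensitivity model}

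Here we define the model, derive its sharp bounds, and then study how long they are.

For $\ab$ agreeing with the treatments in $h_t$, let $K_t(\cdot\mid h_t,\ab)$ be the law of $(X_{t+1}^{\ab},\dots,X_T^{\ab},Y^{\ab})$ given $H_t=h_t$ and $A_t=a_t$. Let $K_t'(\cdot\mid h_t,\ab)$ be its law given $H_t=h_t$ and $A_t=1-a_t$.

\begin{definition}
Let $1\le\Lambda<\infty$ and $\Lambda\le\Gamma\le\infty$. The model $\M(\Lambda,\Gamma)$ consists of the full-data laws with observed margin $\PP$ such that, for all $t$, all $\ab$ and almost all such $h_t$,
\begin{align}
\Lambda^{-1}K_t(B)&\le K_t'(B)\le\Lambda K_t(B)&&\text{for events $B$ involving only the outcome},\label{e:L}\\
\Gamma^{-1}K_t(B)&\le K_t'(B)\le\Gamma K_t(B)&&\text{for all events $B$}.\label{e:G}
\end{align}
When $\Gamma=\infty$, condition \eqref{e:G} is dropped.
\end{definition}

Thus $\M(\Lambda,\infty)$ is the primary model used by Shen et al., with a common parameter over time, and $\M(\Lambda,\Lambda)$ is the joint model. The model $\M(1,\infty)$ expresses outcome-only exchangeability, $A_t\ind Y^{\ab}\mid H_t$. Let $\psi^+$ and $\psi^-$ be the supremum and infimum of $\psi$ over the model. The model is closed under mixtures, so every intermediate value occurs. We state results for $\psi^+$; replacing $Y$ by $1-Y$ gives $1-\psi^-$.

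\subsection{Identification of bounds}

The primary model requires two ingredients. The first describes how large the potential outcomes can be. Put $D(s)=\min\{\Lambda s,\,1-(1-s)/\Lambda\}$ and define survival functions in $y$ by
\begin{equation}\label{e:S}
S_T=\PP(Y>y\mid H_T,A_T),\quad S_t'=D(S_t),\quad
S_{t-1}=\Eo\{p_tS_t+(1-p_t)S_t'\mid H_{t-1},\Ab\}.
\end{equation}
Write $S'_{t,b}(y)$ for the value of $S_t'$ when $(A_{t+1},\dots,A_T)=b$. It depends on $(H_t,A_t)$.

The second describes how covariates can steer the regime. Given $(H_t,A_t)$, a \emph{covariate tree} $\xi$ assigns a value of $x_s$ to each $s>t$ and each $(b_{t+1},\dots,b_{s-1})$. Facing $\xi$, the regime selects $b\in\{0,1\}^{T-t}$ with probability $w_b(\xi)=\prod_{s>t}q_s(b_s\mid h_s)$, where $h_s$ is read from $\xi$ along $b$. Let $\W_t$ be the set of all such probability vectors $w(\xi)$, with $\W_T=\{1\}$.

\begin{theorem}\label{t:primary}
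Under Assumptions \ref{a:1} and \ref{a:2}, for any $T$ and any regime, the sharp upper bound in $\M(\Lambda,\infty)$ is attained and equals
\begin{equation}\label{e:main}
\psi^+=\E\Big[q_1\cdots q_T\,Y+\sum_{t=1}^T\omega_tM_t\Big],\qquad
\omega_t=q_1\cdots q_t\,\frac{1-p_t}{p_t},
\end{equation}
where, with the infimum taken over measurable functions $\nu_b:[0,1]\to[0,1]$,
\begin{equation}\label{e:M}
M_t=\inf_\nu\Big[\sum_b\int_0^1\nu_b(y)S'_{t,b}(y)\,dy
+\max_{w\in\W_t}\sum_b\int_0^1\{w_b-\nu_b(y)\}_+\,dy\Big].
\end{equation}
\end{theorem}

The $t$th term accounts for units whose assigned treatment first differs from their observed treatment at time $t$. From then on, the model lets their covariates guide the regime toward whichever potential outcomes are large.

\begin{corollary}\label{c:id}
(a) Let $T=2$, and let $\underline q$ and $\overline q$ be the minimum and maximum of $q_2(1\mid H_1,A_1,x)$ over $x$. Then $M_2=\int_0^1S_2'\,dy$ and
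\[
M_1=\int_0^1\Big\{\underline q\,S'_{1,1}+(1-\overline q)S'_{1,0}
+(\overline q-\underline q)\min(1,S'_{1,0}+S'_{1,1})\Big\}dy.
\]
(b) Let $T$ be arbitrary, $0<\delta<\infty$, and $\var(Y\mid H_T,A_T)>0$ almost surely. Under the assumption that $A_t\ind Y^{\ab}\mid H_t$ for all $t$ and $\ab$, the effect $\psi(\delta)$ is point identified if and only if every $\pi_t$ is a function of $(X_1,\Ab_{t-1})$ alone.
\end{corollary}

The assumption in (b) is Assumption 2 of Kennedy (2019). His identifying formula is correct once exchangeability includes the potential covariates, that is, in $\M(1,1)$.

\begin{example}
Let $T=2$ and $\delta=\Lambda=1$, with no baseline covariate. Let $A_1$ and $X_2$ be independent fair coins, let $\pi_2=0.1+0.8X_2$, and let $Y$ be a fair coin independent of the other observed variables. The g-formula gives $0.5$, while the identified set is $[0.3,0.7]$. To attain $0.7$, let $Y^{a_11}=1-Y^{a_10}=U$ for an independent fair coin $U$, and let $X_2^{a_1}=U$ when $a_1\ne A_1$.

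At $\Lambda=1$, the upper bound in Proposition 4 of Shen et al.\ is $\E(q_1q_2Y/p_2)$, which is \eqref{e:main} without the term $t=1$. Here it equals $0.25$, below the entire identified set.
\end{example}

We turn to finite $\Gamma$. Put $\rho_\Lambda(z)=\max(\Lambda z,z/\Lambda)$. The dual variables $\kappa=(f_t,c_t)_{t\le T}$ are bounded measurable functions of the form
\[
f_t=f_t(H_t,\Ab,Y),\qquad c_t=c_{t,t}(H_t,A_t)+\sum_{s>t}c_{t,s}(H_s)(A_s-\tfrac12).
\]
Starting from $G_0=Y\prod_t(2q_t)$, define
\begin{equation}\label{e:Grec}
G_t=p_tG_{t-1}+(1-p_t)\big\{c_t+\rho_\Lambda(f_t)+\rho_\Gamma(G_{t-1}-c_t-f_t)\big\}.
\end{equation}

\begin{theorem}\label{t:two}
Under Assumptions \ref{a:1} and \ref{a:2}, for any $T$, any regime and $\Gamma<\infty$, the sharp upper bound in $\M(\Lambda,\Gamma)$ is attained and equals $\inf_\kappa\Eo(G_T)$. The objective is convex in $\kappa$.
\end{theorem}

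At each time, \eqref{e:Grec} splits the current payoff into three parts. Confounding cannot change the mean of $c_t$. The part $f_t$ does not involve future covariates, and is charged at rate $\Lambda$. The remainder is charged at rate $\Gamma$.

\subsection{Length of the bounds}

The next result separates the contributions of the two parameters.

\begin{theorem}\label{t:length}
In addition to Assumptions \ref{a:1} and \ref{a:2}, let $T\ge2$, let $Y$ be binary, and let $\mu$ and all $\pi_t$ lie in $[\epsilon,1-\epsilon]$. Suppose there are $\eta\in[0,1]$ and functions $\overline\pi_t(X_1,\Ab_{t-1})$ such that
\[
|\pi_t-\overline\pi_t|\le\eta\ \text{ everywhere},\qquad
\var(\pi_t\mid H_{t-1},A_{t-1})\ge\epsilon\eta^2\qquad(t\ge2).
\]
Put $\tau=T\min(\delta,1/\delta)$. Then for all $0<\delta<\infty$ and all $\Lambda\le\Gamma\le\infty$,
\[
\psi^+(\delta)-\psi^-(\delta)\asymp
(T\log\Lambda\wedge1)+(T\log\Gamma\wedge1)\Big(\frac{\eta\tau}{\sqrt{1+\tau}}\wedge1\Big),
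\]
where the constants in both directions depend only on $\epsilon>0$.
\end{theorem}

The second term is the cost of responding to covariates. It vanishes in the static limits $\delta\to0$ and $\delta\to\infty$, and is largest at $\delta=1$. So in this setting the softest intervention has the longest bounds, up to constants. (At $\delta=1$ treatment is redrawn, and $\psi(1)$ need not equal $\E Y$; see Levis et al., 2024.) In the primary model, for fixed $\delta$, a response $\eta$ of order $T^{-1/2}$ already keeps the length away from zero.

When the response does not shrink with $T$, more can be said. Fix $0<\pi_-<\pi_+<1$ and put $q_\pm=q_\delta(\pi_\pm)$. Let $\kl$ denote the Bernoulli Kullback--Leibler divergence, and define $r\in(q_-,q_+)$ and $C(\delta)$ by
\[
C(\delta)=\kl(q_-,r)=\kl(q_+,r).
\]
This is the Shannon capacity of the channel with output laws $\mathrm{Bern}(q_-)$ and $\mathrm{Bern}(q_+)$.

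Call a full-data law \emph{structurally exchangeable} if it arises from a recursive structural equation model with independent latent variables, and the whole vector $(Y^{\ab})_{\ab}$ is independent of $A_t$ given $H_t$ for every $t$. Under such a law the g-formula is correct for every static regime.

\begin{theorem}\label{t:long}
Consider observed laws indexed by $T\to\infty$ that satisfy Assumption \ref{a:2}, with $Y$ binary and all $\pi_t\in[\pi_-,\pi_+]$. Suppose that for $t\ge2$ and every $(h_{t-1},a_{t-1})$, the score $\pi_t$ attains both $\pi_-$ and $\pi_+$ as $x_t$ varies.
\begin{enumerate}
\item[(a)] Let $\mu\in[\epsilon,1-\epsilon]$ for a fixed $\epsilon>0$. For every compact interval $\mathcal D\subset(0,\infty)$ and every continuous $\phi:\mathcal D\to[0,1]$, there are structurally exchangeable laws with the given observed margins such that
$\sup_{\delta\in\mathcal D}|\psi(\delta)-\phi(\delta)|\to0$.
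\item[(b)] Fix $\delta$, and let $\mu=e^{-RT+o(T)}$ uniformly over histories, with $R>0$. In $\M(1,\infty)$,
\[
\psi^+(\delta)\to1\ \text{ if }R<C(\delta),\qquad \psi^+(\delta)\to0\ \text{ if }R>C(\delta).
\]
The first limit is achieved by structurally exchangeable laws.
\end{enumerate}
\end{theorem}

In case (a), no amount of data can establish that the curve is increasing, convex or flat. In case (b), an outcome with small risk $\mu$ under every static regime can become nearly certain under the incremental regime once $T$ exceeds about $\log(1/\mu)/C(\delta)$.

\section{Estimation and inference}

We now fix $T$ and $\delta$ and suppose that $n$ independent copies of $Z$ are observed. We first determine the appropriate target in the primary model, and then give one estimator that covers both models.

\subsection{Limits on inference}

The set $\W_t$ depends on extreme propensity scores, which may occur on sets too small to be sampled. Suppose it is known that all $\pi_t\in[\pi_-,\pi_+]$. Let $\overline\W_t$ contain all laws on $\{0,1\}^{T-t}$ whose successive conditional probabilities of a one lie in $[q_-,q_+]$. Define $\overline\psi^+\ge\psi^+$ by replacing $\W_t$ with $\overline\W_t$ in Theorem~\ref{t:primary}.

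\begin{proposition}\label{p:honest}
Let $\Gamma=\infty$, and let $\mathcal P$ contain the laws satisfying Assumption \ref{a:2} with all $\pi_t\in[\pi_-,\pi_+]$. If the scores attain both limits as in Theorem~\ref{t:long}, then $\overline\psi^+=\psi^+$. Moreover, suppose a statistic $U_n$ satisfies $\PP\{U_n\ge\psi^+(\PP)\}\ge1-\alpha$ for all $\PP\in\mathcal P$. Then $\PP\{U_n\ge\overline\psi^+(\PP)\}\ge1-\alpha$ for every $\PP\in\mathcal P$ under which each of $X_2,\dots,X_T$ is atomless.
\end{proposition}

With continuous covariates, then, every honest confidence limit must cover $\overline\psi^+$. Our target $\psi^*$ is $\overline\psi^+$ when $\Gamma=\infty$, and $\psi^+$ when $\Gamma<\infty$.

\subsection{Estimator}

For $\Gamma=\infty$, the dual variables $\kappa$ are functions $\nu_t\in[0,1]$ and $\lambda_t\in\{\Lambda^{-1},\Lambda\}$ of $(H_t,\Ab,y)$. Set
\[
I_T=\one(Y>y),\qquad J_t=\lambda_tI_t+\frac{\Lambda-\lambda_t}{\Lambda+1},\qquad I_{t-1}=p_tI_t+(1-p_t)J_t.
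\]
Let $\Theta_t(\nu_t)$ be the maximum in \eqref{e:M}, taken over $\overline\W_t$, where $\nu_b$ is $\nu_t$ evaluated at $(A_{t+1},\dots,A_T)=b$. Define
\[
\Phi(Z;\pi,\kappa)=q_1\cdots q_TY+\sum_t\omega_t\Big\{\Theta_t(\nu_t)+\frac{\int_0^1\nu_tJ_t\,dy}{\prod_{s>t}p_s}\Big\},
\]
and set $h=1$.

For $\Gamma<\infty$, choose $h=h_n\in(0,1]$ and replace $\rho_\Gamma(z)$ in \eqref{e:Grec} by the smooth function $h\log\{e^{\Gamma z/h}+e^{z/(\Gamma h)}\}$. Then put $\Phi(Z;\pi,\kappa)=G_T/\prod_t(2p_t)$.

\begin{definition}
Split the sample into a fixed number of equal folds. Using the data outside each fold, obtain $\widehat\pi$, $\widehat\kappa$, and estimates $\widehat r_t$ of
$r_t=\E\{\partial\Phi(Z;\pi,\widehat\kappa)/\partial\pi_t\mid H_t\}$.
On the fold itself, evaluate
\[
\widehat\varphi=\Phi(Z;\widehat\pi,\widehat\kappa)+\sum_t(A_t-\widehat\pi_t)\,\widehat r_t(H_t).
\]
Let $\widehat\psi$ and $\widehat\sigma^2$ be the sample mean and variance of these $n$ values.
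\end{definition}

\subsection{Asymptotic properties}

Expectations and $L^2(\PP)$ norms below hold the fitted functions fixed. Let the \emph{dual gap} $\widehat B$ be the average over folds of $\E\,\Phi(Z;\pi,\widehat\kappa)-\psi^*$.

\begin{theorem}\label{t:est}
Let Assumptions \ref{a:1} and \ref{a:2} hold, with all $\pi_t\in[\pi_-,\pi_+]$. Then $\widehat B\ge0$, and the infimum of the gap over $\kappa$ is $0$ if $\Gamma=\infty$ and $O(h)$ if $\Gamma<\infty$. Suppose also that in each fold
\begin{enumerate}
\item $\widehat\pi_t\in[\pi_-,\pi_+]$, and $\widehat\kappa$ and $\widehat r$ are uniformly bounded;
\item $\|\widehat\pi-\pi\|^2/h+\|\widehat\pi-\pi\|\,\|\widehat r-r\|=o_\PP(n^{-1/2})$;
\item $\|\widehat\varphi-\varphi\|=o_\PP(1)$ for some fixed $\varphi$ with variance $\sigma^2\in(0,\infty)$.
\end{enumerate}
Then $\widehat\psi-\psi^*=(\PP_n-\PP)\varphi+\widehat B+o_\PP(n^{-1/2})$. Hence $\widehat\psi+z_{1-\alpha}\widehat\sigma/\sqrt n$ is an upper confidence limit for $\psi^*$, and so for $\psi(\delta)$, with asymptotic coverage at least $1-\alpha$. If $\widehat B=o_\PP(n^{-1/2})$, then $\sqrt n(\widehat\psi-\psi^*)\leadsto N(0,\sigma^2)$.
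\end{theorem}

Validity does not require $\widehat\kappa$ to approach an optimizer. The condition on $\widehat B$ is of second order in the following case. Let $\Gamma=\infty$ and let $Y$ be binary. The optimal $\lambda_t$ and $\nu_t$ are then free of $y$, and each minimizes one of finitely many affine functions, of $S_t$ and of $(S'_{t,b})_b$ respectively. Let $\Delta(Z)$ be the smallest positive excess over the minimum in these problems.

\begin{proposition}\label{p:gap}
In this setting, suppose $\PP(\Delta\le x)=O(x)$. If $\widehat\kappa$ solves the finite problems at estimates $\widehat S_t$ with $\max_t\|\widehat S_t-S_t\|_\infty=o_\PP(n^{-1/4})$, then $\widehat B=o_\PP(n^{-1/2})$.
\end{proposition}

\section{Discussion}

For static regimes it is immaterial whether a sensitivity model constrains the potential covariates. For incremental effects, this choice can separate point identification from a nearly complete loss of information. We suggest reporting bounds over both $\Lambda$ and $\Gamma$. The distinction matters when an unrecorded factor, such as a clinic's monitoring practice, plausibly affects treatment and later measurements much more than it affects the outcome.

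Our results have limitations. They assume positivity, which incremental effects do not need under joint exchangeability. As in Shen et al., the constraints apply to one treatment sequence at a time; constraining all sequences jointly may shorten the bounds, although Theorem~\ref{t:long} already respects joint independence of the potential outcomes. Problem \eqref{e:M} grows exponentially with $T$. We have not studied semiparametric efficiency or finite-sample performance.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aliprantis, C. and Border, K. (2006). \emph{Infinite Dimensional Analysis}, 3rd ed. Springer.

Alvarez, A. and Ferrando, S. (2026). Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397.

Bahadur, R. and Savage, L. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.

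Brown, D., Smith, J. and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. \emph{Oper. Res.} 58.

Bruns-Smith, D. and Zhou, A. (2023). Robust fitted-Q-evaluation and iteration under sequentially exogenous unobserved confounders. Preprint.

Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{J. Amer. Statist. Assoc.} 120.

Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci.} 39.

Hall, P. and Heyde, C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hern\'an, M. and Robins, J. (2020). \emph{Causal Inference: What If}. Chapman \& Hall/CRC.

Kennedy, E. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{J. Amer. Statist. Assoc.} 114.

Levis, A., Kennedy, E., McClean, A., Balakrishnan, S. and Wasserman, L. (2024). Stochastic interventions, sensitivity analysis, and optimal transport. arXiv:2411.14285.

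Matthews, W. (2012). A linear program for the finite block length converse of Polyanskiy--Poor--Verd\'u via nonsignaling codes. \emph{IEEE Trans. Inform. Theory} 58.

Meilijson, I. and N\'adas, A. (1979). Convex majorization with an application to the length of critical paths. \emph{J. Appl. Probab.} 16.

Namkoong, H., Keramati, R., Yadlowsky, S. and Brunskill, E. (2020). Off-policy policy evaluation for sequential decisions under unobserved confounding. arXiv:2003.05623.

Polyanskiy, Y., Poor, H. and Verd\'u, S. (2010). Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inform. Theory} 56.

Richardson, T. and Robins, J. (2013). Single world intervention graphs (SWIGs). CSSS Working Paper 128, University of Washington.

Shahn, Z. (2026). As good as it gets: bounds for oracle time-varying treatment strategies. arXiv:2608.03133.

Shannon, C. (1948). A mathematical theory of communication. \emph{Bell Syst. Tech. J.} 27.

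Shen, S., Bacak, V. and Kennedy, E. (2026). Sensitivity analysis for incremental effects, with application to a study of victimization \& offending. arXiv:2601.17779.

Tan, Z. (2025). Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. \emph{Biometrika} 112. arXiv:2308.15725.
\par}

\appendix
\section{Appendix}

We use two standard results. The minimax theorem (Fan, 1953) gives $\max_x\inf_yF=\inf_y\max_xF$ when $F$ is continuous and affine in $x$ on a compact convex set, and convex in $y$ on a convex set. The measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19) gives a measurable maximizer of a function that is continuous on a compact metric space and measurable in a parameter.

\subsection{Construction of full-data laws}

Let $K_0$ be the law of $(\overline X_T^{\ab},Y^{\ab})$, so that $\psi=\sum_{\ab}\int y\prod_tq_t\,dK_0$. By consistency and conditioning on $A_t$,
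\begin{equation}\label{e:K}
K_T=\PP(dy\mid h_T,a_T),\qquad
K_{t-1}=\PP(dx_t\mid h_{t-1},a_{t-1})\otimes\{p_tK_t+(1-p_t)K_t'\}.
\end{equation}
Thus $K_1',\dots,K_T'$ determine all the $K_t$, and hence $\psi$. Each $K_t'$ is \emph{nonanticipating}: its marginal for $(x_{t+1},\dots,x_s)$ depends on $\ab$ only through $\ab_{s-1}$. There is no other restriction.

\begin{lemma}\label{l:glue}
Any nonanticipating probability kernels $K_1',\dots,K_T'$ arise from a full-data law with observed margin $\PP$. This law can be chosen so that $A_s\ind Y^{\ab}\mid H_s$ on histories that already disagree with $\ab$.
\end{lemma}

\begin{proof}
In the binary tree of treatment sequences, attach $X_{t+1}^{\ab}$ to the node $\ab_t$, and $Y^{\ab}$ to the leaf $\ab$. Draw $Z\sim\PP$ and give the nodes on the observed path their observed values. Every other node lies in exactly one of the subtrees rooted at $(\Ab_{t-1},1-A_t)$, $t\le T$.

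Disintegrate $K_t'$ into successive conditional laws. By nonanticipation, the conditional law at a node does not depend on later treatments. Fill the $t$th subtree node by node from these laws, using fresh randomness. This draw depends on $Z$ only through $(H_t,A_t)$, which gives both claims.
\end{proof}

\subsection{Proofs of Theorem \ref{t:primary} and Corollary \ref{c:id}}

\emph{Step 1: decomposition.} Fix $(h_t,a_t)$. Let $\xi$ be the tree of potential covariates following $\ab_t$, let $Y_b=Y^{(\ab_t,b)}$, and put
\[
m_t(h_t,a_t)=\E\Big\{\sum_bw_b(\xi)Y_b\;\Big|\;H_t=h_t,\,A_t=1-a_t\Big\}.
\]
Until $\overline Q$ first differs from $\Ab$, the regime sees the observed history. Given the full data, there is no difference with probability $q_1\cdots q_T$, and the first difference is at $t$ with probability $q_1\cdots q_{t-1}(1-q_t)$. Also
\[
\E\{(1-q_t)m_t(H_t,1-A_t)\mid H_t\}=\E\Big\{q_t\frac{1-p_t}{p_t}m_t(H_t,A_t)\;\Big|\;H_t\Big\}.
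\]
Therefore $\psi=\E[q_1\cdots q_TY+\sum_t\omega_tm_t(H_t,A_t)]$.

\emph{Step 2: validity.} Applying \eqref{e:L} to $\{Y>y\}$ and its complement gives $K_t'(Y>y)\le D\{K_t(Y>y)\}$. Since $D$ is increasing, \eqref{e:K} and backward induction give $K_t(Y>y)\le S_t$ and $K_t'(Y>y)\le S_t'$. For any $\nu$,
\[
w_bY_b=\int_0^1w_b\one(Y_b>y)\,dy\le\int_0^1\big[\nu_b(y)\one(Y_b>y)+\{w_b-\nu_b(y)\}_+\big]dy.
\]
Summing over $b$ and taking expectations shows that $m_t\le M_t$.

\emph{Step 3: attainment.} For a probability law $\mathsf R$ on the compact space of covariate trees, put
\[
F(\mathsf R,\nu)=\sum_b\int_0^1\big[\nu_bS'_{t,b}+\E_{\mathsf R}\{w_b(\xi)-\nu_b\}_+\big]dy.
\]
This is affine and weakly continuous in $\mathsf R$, and convex in $\nu$. Hence $M_t=\max_{\mathsf R}\inf_\nu F$. If $W\in[0,1]$ has quantile function $F_W^{-1}$, then
\[
\min_{v\in[0,1]}\{vs+\E(W-v)_+\}=\int_{1-s}^1F_W^{-1}(u)\,du,
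\]
with the minimum at a $(1-s)$-quantile. Applying this at each $y$ gives $\inf_\nu F=\sum_b\E\{w_b(\xi)Y_b\}$, where $\xi\sim\mathsf R$ and each $Y_b$ has survival function $S'_{t,b}$ and is comonotone with $w_b(\xi)$. Such a $Y_b$ is obtained by applying its quantile function to the randomized probability integral transform of $w_b(\xi)$. The quantile expression is continuous in $\mathsf R$ and measurable in $(h_t,a_t)$, so a maximizing $\mathsf R$ can be chosen measurably.

Let $K_t'$ be the joint law of $Y_b$ and the covariates of $\xi$ along $b$. These kernels are nonanticipating, so Lemma~\ref{l:glue} realizes them for all $t$ at once. By \eqref{e:S} and \eqref{e:K}, the outcome survival function of $K_t$ is exactly $S_t$, and that of $K_t'$ is $D(S_t)$. The function $D$ fixes $0$ and $1$ and has slopes in $[\Lambda^{-1},\Lambda]$. So \eqref{e:L} holds for intervals, and hence for all Borel sets. This law has $m_t=M_t$ for every $t$, proving the theorem.

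\emph{Corollary \ref{c:id}.} Steps 2 and 3 show that $M_t$ is the largest value of $\E\sum_bw_b(\xi)Y_b$ over joint laws in which each $Y_b$ has survival function $S'_{t,b}$. For $T=2$,
\[
\max_{q\in\{\underline q,\overline q\}}\{qY_1+(1-q)Y_0\}
=\underline qY_1+(1-\overline q)Y_0+(\overline q-\underline q)\max(Y_0,Y_1).
\]
The probability that $\max(Y_0,Y_1)>y$ is at most $\min(1,S'_{1,0}+S'_{1,1})$, with equality for all $y$ under the countermonotone coupling. This proves (a).

For (b), the last statement of Lemma~\ref{l:glue} lets us work in $\M(1,\infty)$, where the conditional law of each $Y_b$ is identified. If every $\pi_t$ depends only on $(X_1,\Ab_{t-1})$, then each $\W_t$ is a singleton and each $m_t$ is identified. Otherwise, $\W_1$ has two distinct elements for some $(x_1,a_1)$, since a strictly positive $w$ determines its successive conditional probabilities. By continuity and full support, this holds with positive probability. Let $\mathsf R$ be uniform on two corresponding trees. Some $w_b(\xi)$ is then nondegenerate, as is every $Y_b$. Comonotone and countermonotone couplings therefore give different values of $m_1$. Since $\omega_1>0$, they give different values of $\psi$. \qed

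\subsection{Proof of Theorem \ref{t:two}}

By \eqref{e:G}, \eqref{e:K} and backward induction, $K_t$ and $K_t'$ have bounded densities $L_t(Z)$ and $N_t(Z)$ with respect to $K_t^\circ$, and
\begin{equation}\label{e:dens}
L_T=1,\qquad L_{t-1}=p_tL_t+(1-p_t)N_t,\qquad\psi=\Eo(G_0L_0).
\end{equation}
Regard the $L_t$ as affine functions of $N=(N_1,\dots,N_T)$. Let $\mathcal N$ be the set of $N$ with $L_t/\Gamma\le N_t\le\Gamma L_t$ for all $t$. It is convex, bounded and closed in $L^2(\PP^\circ)^T$, and so weakly compact.

The density $N_t$ defines a nonanticipating probability kernel exactly when
\begin{equation}\label{e:na}
\Eo(N_t\mid H_t,A_t)=1,\qquad\Eo(N_t\mid H_s,A_s)=\Eo(N_t\mid H_s)\quad(s>t).
\end{equation}
Indeed, the marginal density of $(x_{t+1},\dots,x_s)$ is $\Eo(N_t\mid H_s,\Ab)$. If the corresponding density at $s+1$ is a function of $H_{s+1}$, then this one equals $\Eo(N_t\mid H_s,A_s)$. Backward induction on $s$ gives the claim.

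If $L_t$ and $N_t$ both satisfy \eqref{e:na}, then $L_{t-1}$ satisfies it with $t-1$ in place of $t$. So, by backward induction on $t$, \eqref{e:na} holds for all $t$ if and only if
\[
\Eo\{(1-p_t)(L_t-N_t)c_t\}=0\quad\text{for all $t$ and all $c_t$}.
\]
Here we used that $1-p_t$ is a positive function of $(H_t,A_t)$. Similarly, \eqref{e:L} holds if and only if
\[
\Eo[(1-p_t)\{L_t\rho_\Lambda(f_t)-N_tf_t\}]\ge0\quad\text{for all $f_t$}.
\]
For one direction, condition on $(H_t,\Ab,Y)$. For the other, take $f_t$ to be plus or minus an indicator. Now define
\[
\mathcal L(N,\kappa)=\Eo\Big[G_0L_0+\sum_tP_t\Big],\qquad
P_t=(1-p_t)\big[L_t\{c_t+\rho_\Lambda(f_t)\}-N_t(c_t+f_t)\big].
\]
By positive homogeneity, $\inf_\kappa\mathcal L$ equals $\Eo(G_0L_0)$ when $N$ meets these constraints, and $-\infty$ otherwise. By Lemma~\ref{l:glue}, every $N\in\mathcal N$ that meets them arises from a law in the model. The function $\mathcal L$ is affine and weakly continuous in $N$, and convex in $\kappa$. Thus
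\[
\psi^+=\max_{N\in\mathcal N}\inf_\kappa\mathcal L=\inf_\kappa\max_{N\in\mathcal N}\mathcal L.
\]
Finally, with $z_t=G_{t-1}-c_t-f_t$,
\[
G_{t-1}L_{t-1}+P_t=p_tG_{t-1}L_t+(1-p_t)\big[L_t\{c_t+\rho_\Lambda(f_t)\}+N_tz_t\big]\le G_tL_t.
\]
Equality holds for all $t$ if we set $N_t=\Gamma^{\operatorname{sign}(z_t)}L_t$, working backward from $T$. Summing over $t$ gives $\max_N\mathcal L=\Eo(G_T)$. This is a maximum of convex functions of $\kappa$, and so is convex. \qed

\subsection{Proof of Theorem \ref{t:length}}

All constants depend only on $\epsilon$. By relabelling treatments, assume $\delta\le1$, so that $\tau=T\delta$. Take $\overline\pi_1=\pi_1$, and truncate each $\overline\pi_t$ to $[\epsilon,1-\epsilon]$. On that interval,
\begin{equation}\label{e:q}
q_\delta(x)\asymp\delta,\qquad1-q_\delta(x)\asymp1,\qquad|q_\delta(x)-q_\delta(x')|\asymp\delta|x-x'|.
\end{equation}
Let $\theta=1\wedge(\eta\tau/\sqrt{1+\tau})\asymp\min(1,\eta\tau,\eta\sqrt\tau)$. Let $\psi^\circ=\Eo(G_0)$ be the g-formula value, which lies in the identified set.

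\emph{Step 1: upper bound.} Write $w_{\ab}=\prod_tq_t(a_t\mid h_t)$, and let $m_{\ab}$ be the same product with $\overline\pi_t$ in place of $\pi_t$. For any fixed full tree of covariates, $w$ and $m$ are laws on $\{0,1\}^T$. By \eqref{e:q}, stepwise coupling bounds their total variation distance by $O(\eta\tau)$. The chain rule and $\kl(x,x')\le(x-x')^2/\{x'(1-x')\}$ bound their divergence by $O(\eta^2\tau)$. With Pinsker's inequality, $\sum_{\ab}|w_{\ab}-m_{\ab}|\lesssim\theta$. Now
\[
\psi-\psi^\circ=\sum_{\ab}\int m_{\ab}\,y\,d(K_0-K_0^\circ)+\sum_{\ab}\int(w_{\ab}-m_{\ab})\,y\,d(K_0-K_0^\circ).
\]
By \eqref{e:L}, the outcome marginals of $K_t$ and $K_t'$ are within $1-1/\Lambda\le\log\Lambda$ in total variation. Since $m_{\ab}$ involves no covariate except $X_1$, recursion \eqref{e:K} bounds the first sum in absolute value by $T\log\Lambda\wedge1$.

Both $K_0$ and $K_0^\circ$ arise from random covariate trees, so the second sum is $O(\theta)$. If $T\log\Gamma\le1$, then $|L_0-1|\le\Gamma^T-1\le2T\log\Gamma$, and the second sum is $O(\theta\,T\log\Gamma)$.

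\emph{Step 2: a family of perturbations.} Put $\widetilde Y=(Y-\mu)/\{\mu(1-\mu)\}$, so that $|\widetilde Y|\le1/\epsilon$. Given $(H_T,A_T)$, the variables $\widetilde Y$, $\widetilde YY$ and $\widetilde Y(1-Y)$ have means $0$, $1$ and $-1$. Take $k\le T$, $\gamma\in[0,\infty]$, and a function $g(H_T,A_T)$ with $|g|\le2$. In \eqref{e:dens}, set
\[
N_t=L_t+\beta g\widetilde Y\,\one(t\le k),\qquad\beta=\frac\epsilon8\min(\gamma,1/T).
\]
Then $L_t=1+\beta g\widetilde Y\sum_{t<s\le k}(1-p_s)\ge3/4$. Hence $|N_t/L_t-1|\le\min(\gamma,1)/3$, and $N_t/L_t\in[e^{-\gamma},e^\gamma]$. Condition \eqref{e:na} holds because $\Eo(N_t\mid H_T,A_T)=1$. Lemma~\ref{l:glue} thus gives a full-data law, for which
\begin{equation}\label{e:bias}
\psi-\psi^\circ=\beta\,\Eo\Big[g\prod_{t\le T}(2q_t)\sum_{t\le k}(1-p_t)\Big].
\end{equation}
The choice $g=1$, $k=T$, $\gamma=\log\Lambda$ lies in the model, and gives $\psi^+-\psi^\circ\gtrsim T\log\Lambda\wedge1$.

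\emph{Step 3: a perturbation that leaves the outcomes unconfounded.} Assume $\eta>0$, and take $\gamma=\log\Gamma$ and $k=\lfloor T/2\rfloor$. Put
\[
W=\prod_{t>k}(2q_t),\quad\widetilde W=\Eo(W\mid H_k,\Ab),\quad
g=\operatorname{sign}(W-\widetilde W)-\Eo\{\operatorname{sign}(W-\widetilde W)\mid H_k,\Ab\}.
\]
For $t\le k$ and $y\in\{0,1\}$ we have $\Eo\{g\widetilde Y\one(Y=y)\mid H_t,\Ab\}=\pm\Eo(g\mid H_t,\Ab)=0$. So $K_t$ and $K_t'$ have equal outcome marginals, and the law lies in $\M(1,\Gamma)$. Also $\Eo(gW\mid H_k,\Ab)=\Eo(|W-\widetilde W|\mid H_k,\Ab)$. By \eqref{e:bias},
\[
\psi-\psi^\circ\ge\beta k\epsilon\,\Eo\Big[\prod_{t\le k}(2q_t)\;\Eo\big(|W-\widetilde W|\bigm|H_k,A_k\big)\Big].
\]
The product has mean one, and $\beta k\gtrsim T\log\Gamma\wedge1$. It remains to show that the inner expectation is $\gtrsim\theta$.

\emph{Step 4: the inner expectation.} Condition on $(H_k,A_k)$. Then $W\,d\PP^\circ$ is the g-formula law of the future under the regime. Under $\widetilde W\,d\PP^\circ$, the covariates follow their observed conditional laws, and treatment $t$ is given with a probability $\widetilde q_t$ that depends only on past treatments. Write $\widetilde\E$ for expectation under this second law.

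The probability $\widetilde q_t$ is an average of $q_\delta(\pi_t)$ over histories with the same $(X_1,\Ab_{t-1})$. Thus $\widetilde q_t\asymp\delta$, $1-\widetilde q_t\asymp1$, and $|q_\delta(\pi_t)-\widetilde q_t|\lesssim\delta\eta$. The likelihood ratio of the two laws after $j$ steps is the martingale $\ell_j=\prod_{t=k+1}^{k+j}(1+\zeta_t)$, where
\[
\zeta_t=\frac{\{q_\delta(\pi_t)-\widetilde q_t\}(A_t-\widetilde q_t)}{\widetilde q_t(1-\widetilde q_t)},
\qquad|\zeta_t|\lesssim\eta,\qquad\widetilde\E(\zeta_t^2\mid H_{t-1},A_{t-1})\asymp\delta\eta^2.
\]
The lower bound in the last relation uses \eqref{e:q} and the variance assumption.

Take $j=\min\{T-k,\lfloor1/(\delta\eta^2)\rfloor\}$ and $v=j\delta\eta^2$, so that $v\le1$ and $v\asymp\tau\eta^2\wedge1$. Iterated expectations give $\widetilde\E(\ell_j-1)^2\gtrsim v$, and $\widetilde\E\ell_i^4\le\{1+O(\delta\eta^2)\}^j\lesssim1$ for $i\le j$. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that martingale differences $d_i$ satisfy $\E(\sum d_i)^4\lesssim\E\{\sum\E(d_i^2\mid\mathcal F_{i-1})\}^2+\sum\E d_i^4$. It yields $\widetilde\E(\ell_j-1)^4\lesssim v^2+v\eta^2$. By the Jensen and H\"older inequalities,
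\[
\Eo|W-\widetilde W|=\widetilde\E|\ell_{T-k}-1|\ge\widetilde\E|\ell_j-1|
\ge\frac{\{\widetilde\E(\ell_j-1)^2\}^{3/2}}{\{\widetilde\E(\ell_j-1)^4\}^{1/2}}
\gtrsim\frac v{\sqrt{v+\eta^2}}\gtrsim\theta.
\]
The length is at least the larger of the bounds from Steps 2 and 3, and so at least half their sum. \qed

\subsection{Proof of Theorem \ref{t:long}}

\emph{Step 1: a structural model.} Take the following independent latent variables:
a full covariate tree $\widetilde X$, drawn node by node from the observed conditional laws of the covariates;
i.i.d.\ variables $\sigma_1,\dots,\sigma_T\in\{\pi_-,\pi_+\}$;
and uniform variables $V_0,\dots,V_T$.

Set $X_1=\widetilde X_1$ and $A_t=\one\{V_t\le\pi_t(H_t)\}$. If $A_s=\one\{V_s\le\pi_s(H_s)\}$ for all $s\le t$, set $X_{t+1}=\widetilde X_{t+1}^{\Ab_t}$. Otherwise, which can occur only under intervention, let $X_{t+1}$ be a measurably chosen value at which $\pi_{t+1}=\sigma_{t+1}$.

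For each $\ab$, choose a number $\gamma_{\ab}\in[0,1]$ and an event $E_{\ab}$ determined by $\sigma$, with probability $e_{\ab}<1$, such that
\begin{equation}\label{e:room}
e_{\ab}\gamma_{\ab}\le\mu\le1-e_{\ab}(1-\gamma_{\ab})\quad\text{almost surely}.
\end{equation}
Define
\[
Y^{\ab}=\one(V_0\le\gamma_{\ab})\ \text{ on }E_{\ab},\qquad
Y^{\ab}=\one\Big\{V_0\le\frac{\mu(\widetilde X^{\ab},\ab)-e_{\ab}\gamma_{\ab}}{1-e_{\ab}}\Big\}\ \text{ otherwise}.
\]
Without intervention, $(H_T,A_T)$ has its observed law and is independent of $(\sigma,V_0)$. Hence $\E(Y\mid H_T,A_T)=\mu$, and the observed margin is $\PP$. Since $V_t$ is independent of $(H_t,\widetilde X,\sigma,V_0)$, the law is structurally exchangeable.

Under the regime, $Q_t$ differs from $\one(V_t\le\pi_t)$ with conditional probability at least $\min(\pi_-,1-\pi_+)$ at each time. A difference thus occurs by time $\sqrt T$ with probability tending to one, uniformly in $\delta$. Using the regime's own uniform variables, construct $Q_t^*\sim\mathrm{Bern}\{q_\delta(\sigma_t)\}$, so that $Q_t=Q_t^*$ after the first difference. The pairs $(\sigma_t,Q_t^*)$ are i.i.d. By Chebyshev's inequality, for any fixed function $g$,
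\begin{equation}\label{e:lln}
T^{-1}\sum_tg(\sigma_t,Q_t)-\E\,g(\sigma_1,Q_1^*)\to0\quad\text{in probability, uniformly in }\delta.
\end{equation}

\emph{Step 2: part (a).} Give the two values of $\sigma_t$ equal probability, and let $s_t=\pm1$ according as $\sigma_t=\pi_\pm$. Put
\[
d=\tfrac14\min_{\delta\in\mathcal D}(q_+-q_-)>0,\qquad E_{\ab}=\Big\{\sum_ts_ta_t\ge dT\Big\}.
\]
Hoeffding's inequality gives $e_{\ab}\le e^{-d^2T/2}$, so \eqref{e:room} holds for large $T$, whatever $\gamma_{\ab}$ is. The map $\delta\mapsto(q_-+q_+)/2$ is continuous and strictly increasing. So there is a continuous $\chi:[0,1]\to[0,1]$ with $\chi\{(q_-+q_+)/2\}=\phi(\delta)$ on $\mathcal D$. Put $\gamma_{\ab}=\chi(T^{-1}\sum_ta_t)$.

We have $\E(s_1Q_1^*)\ge2d$ and $\E Q_1^*=(q_-+q_+)/2$. By \eqref{e:lln}, $\Pr(E_{\overline Q})\to1$ and $\gamma_{\overline Q}\to\phi(\delta)$ in probability, uniformly on $\mathcal D$. Since $V_0$ is independent of $(\sigma,\overline Q)$, part (a) follows.

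\emph{Step 3: part (b), $R<C(\delta)$.} Choose the law of $\sigma_t$ so that $\E\,q_\delta(\sigma_t)=r$. Let $w^\sigma=\bigotimes_t\mathrm{Bern}\{q_\delta(\sigma_t)\}$ and $m=\mathrm{Bern}(r)^{\otimes T}$, so that $\E w^\sigma_{\ab}=m_{\ab}$. With $\mu_*=\operatorname{ess\,inf}\mu$, take $\gamma_{\ab}=1$ and
\[
E_{\ab}=\{w^\sigma_{\ab}/m_{\ab}\ge1/\mu_*\}.
\]
Markov's inequality gives $e_{\ab}\le\mu_*$, and so \eqref{e:room}. By \eqref{e:lln}, $T^{-1}\log(w^\sigma_{\overline Q}/m_{\overline Q})\to C(\delta)$ in probability, while $T^{-1}\log(1/\mu_*)\to R$. Hence $\psi(\delta)\ge\Pr(E_{\overline Q})\to1$.

\emph{Step 4: part (b), $R>C(\delta)$.} Take any law in $\M(1,\infty)$ and any $R'\in(C(\delta),R)$. Let $w$ be the law of $\overline Q$ given the full data. Its successive conditional probabilities lie in $[q_-,q_+]$. Under $w$, the increments of $\log(w/m)$ are bounded, and by convexity of $\kl(\cdot,r)$ their conditional means are at most $C(\delta)$. Azuma's inequality gives $w\{\ab:w_{\ab}>e^{R'T}m_{\ab}\}\le e^{-cT}$, with $c>0$ not depending on the full data. Static regimes are identified, so $\E Y^{\ab}\le e^{-RT+o(T)}$ uniformly in $\ab$. Therefore, uniformly over the model,
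\[
\psi(\delta)\le e^{-cT}+e^{R'T}\sum_{\ab}m_{\ab}\,\E Y^{\ab}\to0.
\]
This completes the proof. \qed

\subsection{Proofs for Section 4}

\emph{Theorem \ref{t:est}.} First let $\Gamma=\infty$. Since
\[
D(s)=\min_{\lambda\in\{\Lambda^{-1},\Lambda\}}\Big\{\lambda s+\frac{\Lambda-\lambda}{\Lambda+1}\Big\},
\]
backward induction gives $\Eo(I_t\mid H_t,\Ab)\ge S_t$ and $\Eo(J_t\mid H_t,\Ab)\ge S_t'$. Equality holds when each $\lambda_t$ attains this minimum at $s=S_t$. Given $(H_t,A_t)$, dividing by $\prod_{s>t}p_s$ turns an expectation into a sum of g-formula expectations over $b$. So the expression in braces in $\Phi$ has conditional mean at least the objective in \eqref{e:M} with $\overline\W_t$, with equality at the optimal $\lambda$. That objective is $L^1$-continuous in $\nu$, so near-minimizers can be chosen measurably from a countable dense set. Thus
\begin{equation}\label{e:inf}
\inf_\kappa\E\,\Phi(Z;\pi,\kappa)=\overline\psi^+.
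\end{equation}
For $\Gamma<\infty$, the smoothed function lies between $\rho_\Gamma$ and $\rho_\Gamma+h\log2$. Recursion \eqref{e:Grec} is increasing and Lipschitz in $G_{t-1}$, so smoothing raises $G_T$ by an amount between $0$ and $O(h)$, uniformly in $\kappa$. The claims about the gap follow from Theorem~\ref{t:two}.

Under condition 1, $\Phi$ is a smooth function of $(\pi_1,\dots,\pi_T)\in[\pi_-,\pi_+]^T$, with second derivatives $O(1/h)$. Taylor's theorem and iterated expectations give
\[
\E\widehat\varphi-\E\,\Phi(Z;\pi,\widehat\kappa)
=\sum_t\E\{(\widehat\pi_t-\pi_t)(r_t-\widehat r_t)\}+O(\|\widehat\pi-\pi\|^2/h),
\]
which is $o_\PP(n^{-1/2})$ by condition 2. In each fold, $(\PP_n-\PP)(\widehat\varphi-\varphi)=o_\PP(n^{-1/2})$ by condition 3 and Chebyshev's inequality given the other folds. This proves the expansion. Condition 3 also gives $\widehat\sigma\to\sigma$ in probability. The remaining claims follow from the central limit theorem and $\widehat B\ge0$. \qed

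\medskip
\emph{Proposition \ref{p:honest}.} The function maximized in \eqref{e:M} is convex in $w$, and $w$ is affine in each of its conditional probabilities separately. The maximum over $\overline\W_t$ is therefore attained with all of them in $\{q_-,q_+\}$. When the scores attain both limits, these vectors belong to $\W_t$. This gives the first claim.

For the second we perturb $\PP$, in the manner of Bahadur and Savage (1956). Fix two points in each $\mathcal X_t$, $t\ge2$. Modify $\pi_t$ continuously, within $[\pi_-,\pi_+]$ and only where $x_t$ is within $1/k$ of these points, so that it equals $\pi_-$ at one point and $\pi_+$ at the other. Keep all other conditional laws. The resulting $\PP_k\in\mathcal P$ has $\psi^+(\PP_k)=\overline\psi^+(\PP_k)$.

The modified region has vanishing probability, so $\PP_k\to\PP$ in total variation. The function $\Phi$ is unchanged outside that region, and is bounded uniformly in $\kappa$ and $k$. So \eqref{e:inf} gives $\overline\psi^+(\PP_k)\to\overline\psi^+(\PP)$. For fixed $n$ and any $x>0$, coverage under $\PP_k$ now implies $\PP\{U_n\ge\overline\psi^+(\PP)-x\}\ge1-\alpha$. Let $x\downarrow0$. \qed

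\medskip
\emph{Proposition \ref{p:gap}.} For binary $Y$, the survival functions are constant on $[0,1)$, so by convexity $\nu$ can be taken free of $y$. Then $\Theta_t$ is polyhedral, and the minimum over $\nu$ is attained in a fixed finite set. Let $e_n=\max_t\|\widehat S_t-S_t\|_\infty$. Each fitted choice of $\lambda_t$ or $\nu_t$ has excess at most $Ce_n$ in the true finite problem, for a constant $C$. The excess is zero unless $\Delta\le Ce_n$, so its expectation under $\PP$ or $\PP^\circ$ is $O(e_n^2)$.

The quantity $\Eo(J_t\mid H_t,\Ab)-S_t'$ equals $\widehat\lambda_t\{\Eo(I_t\mid H_t,\Ab)-S_t\}$ plus the excess of $\widehat\lambda_t$. These errors pass through the recursion and into $\Phi$ linearly, with bounded coefficients. Thus $\widehat B$ is at most a constant times the sum of the expected excesses, which is $O(e_n^2)=o_\PP(n^{-1/2})$. \qed

\end{document}
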